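# The price of support points in Delaunay-based derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm Δ-DOGS(Z) of Beyhaghi and Bewley saves function evaluations on the boundary of a box by triangulating *support points*, at which the uncertainty is set to zero although the function has not been evaluated. This paper determines what that device costs in the worst case. We work on the unit cube of dimension $n\ge2$, with an achievable target value and with uniform bounds on the first and second derivatives of the objective and its interpolants. Without its trust restriction, the algorithm comes within $\varepsilon$ of the target in $O(\varepsilon^{-n/2})$ evaluations from any fixed initialization. This order is optimal; the published analysis yields $O(\varepsilon^{-n})$. The bound is not uniform in the initialization. For a small initial grid spacing $h_0$ and $\varepsilon\le h_0^{3/2}$, we find the exact order of the worst case over objectives and initial points, and it can be as large as $\varepsilon^{-2n/3}$. A change to one test removes this loss. With the trust restriction and $n\ge3$, the worst-case exponent over objectives, interpolants and fixed initializations is exactly $n-1$.

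**Keywords** Derivative-free optimization · Delaunay triangulation · Cartesian grid · Support points · Worst-case complexity

## 1 Introduction

This paper studies the number of function evaluations that the algorithm Δ-DOGS(Z) of [3] needs for the problem

$$\text{minimize } f(x)\ \text{ with } x\in L=[0,1]^n,\qquad n\ge2. \tag{1}$$

As in [3], an achievable target value is given. We subtract it from $f$, so that the target is $0$ and $\min_L f\le0$. We write $N(\varepsilon)$ for the number of evaluations, including the initial ones, made until a value at most $\varepsilon$ is known.

Three lines of earlier work are relevant. The first gives the benchmark. For functions with bounded second derivatives, every deterministic method needs order $\varepsilon^{-n/2}$ evaluations in the worst case [8]. Knowing the target does not help, since the constant $2\varepsilon$ can be lowered to $0$ inside any unsampled ball of radius comparable to $\sqrt\varepsilon$. Uniform grids attain this order, as do covering methods that use gradients and a known curvature bound [11].

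The second line bounds the cost of adaptive methods by packing arguments; see, e.g., [1,7]. In those methods, the confidence placed in a region is justified by an evaluation made there.

The third line is Delaunay-based optimization [4], which combines an interpolant with a piecewise quadratic model of its uncertainty. The original method tends to oversample the boundary. (For a recent empirical study of the same tendency in Bayesian optimization, and of its relation to the initial design, see [5].) Δ-DOGS(Z) responds by placing unevaluated support points on the boundary and using a second search function to decide when to evaluate them. Lemma 5 of [3] bounds the error by $O(h)$ when a grid of spacing $h$ is refined, which gives $N(\varepsilon)=O(\varepsilon^{-n})$. A later paper [2] proves convergence of a variant for noisy functions, in which every triangulated point is measured. We know of no sharper bound for the algorithm with support points.

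Support points raise a specific question. The uncertainty model is of second order in the distance to the data, but the test that protects against a wrong value at a support point is of first order. *Does leaving the boundary unevaluated cost an order of accuracy?*

We answer this under uniform bounds on the first two derivatives of $f$ and of the interpolants (Assumption 1). Let $m$ be the number of initial evaluations and $h_0$ the initial grid spacing. The first three results concern the algorithm as listed in [3], without the trust restriction added in Sect. 4 of that paper.

1. For a fixed initialization, no order is lost: $N(\varepsilon)=O(h_0^{-n}+m\,\varepsilon^{-n/2})$, wherever the minimizer lies.
2. Uniformly over initializations, exactly half an order is lost: the error at a refinement is $O(h^{3/2})$, and this exponent is sharp. For small $h_0$ and $\varepsilon\le h_0^{3/2}$, the worst case of $N(\varepsilon)$ is, up to constant factors,
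$$\Psi(\varepsilon,h_0)=h_0^{-n/4}\,\varepsilon^{-n/2}+\min\{(h_0\varepsilon)^{-1/2},\ \varepsilon^{-2/3}\}^{\,n-1}. \tag{2}$$
The lower bound holds for every stable interpolation rule (Definition 4).
3. The loss is caused by the support points. If they are evaluated at once, or if a fixed positive threshold is added to their test, then $N(\varepsilon)=O(h_0^{-n}+\varepsilon^{-n/2})$.
4. With the trust restriction and $n\ge3$, $N(\varepsilon)\le m+O(\varepsilon^{-(n-1)})$ for $\varepsilon\le h_0$. Suitably chosen interpolants attain this order from a fixed initialization.

The paper is organized as follows. Section 2 recalls the algorithm. Section 3 proves the upper bounds, and Sect. 4 constructs problems on which (2) is attained. Section 5 treats the trust restriction, and Sect. 6 concludes.

## 2 The grid-based optimization algorithm

This section recalls the elements of Δ-DOGS(Z). We write $\mathrm{Dis}(x,S)$ for the Euclidean distance from $x$ to $S$, and $b(x)=\mathrm{Dis}(x,\partial L)$. The set of bound constraints active at $x$ is $A(x)$. The coordinates of $x$ are $x^{(i)}$, the coordinate vectors are $u_i$, and $\mathbf 1=\sum_i u_i$.

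**Definition 1** Let $S\subset L$ be finite and contain the vertices of $L$. For a simplex of a Delaunay triangulation of $S$, with circumcenter $Z_i$ and circumradius $R_i$, put $e_i(x)=R_i^2-\|x-Z_i\|^2$. The *uncertainty function* $e$ equals $e_i$ on that simplex.

If $x=\sum_j\lambda_jv_j$ is a convex combination of points of $S$, then
$$e_i(x)=\sum_j\lambda_je_i(v_j)+\sum_j\lambda_j\|v_j-x\|^2 .$$
Since $e_i\le0$ on $S$, with equality at the vertices of its simplex, this gives the known formulas (see [4,9])

$$e(x)=\max_i e_i(x)=\min\sum_j\lambda_j\|v_j-x\|^2, \tag{3}$$

where the minimum is over all such combinations. In particular, $e(x)\ge\mathrm{Dis}(x,S)^2$. If $x$ lies in a cube $a+[0,t]^n$ whose corners belong to $S$, product weights in (3) give

$$e(x)\le\sum_i\,(x^{(i)}-a^{(i)})(a^{(i)}+t-x^{(i)}). \tag{4}$$

**Definition 2** At iteration $k$, the set $S^k$ is the disjoint union of the *evaluated points* $S_E^k$ and the *support points* $S_U^k$. Let $p^k$ interpolate $f$ on $S_E^k$, and let $e^k$ be the uncertainty function of $S^k$. Where $p^k(x)>0$, the *continuous* and *discrete search functions* are

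$$s_c^k(x)=\frac{p^k(x)}{e^k(x)},\qquad s_d^k(x)=\frac{p^k(x)}{\mathrm{Dis}(x,S_E^k)}, \tag{5}$$

with value $+\infty$ when the denominator vanishes. Where $p^k(x)\le0$, both equal $p^k(x)$. The pair $(x,S^k)$ is *activated* if $A(x)\subseteq A(z)$ for every point $z\in S^k$ nearest to $x$.

This is the definition in [3], with the indeterminate case $0/0$ given the value $0$.

**Algorithm 1** (Δ-DOGS(Z); Algorithm 2 of [3]) Choose $h_0=2^{-\ell_0}$. Let $S_U^0$ be the vertices of $L$. Let $S_E^0$ consist of $m$ other points of $L\cap h_0\mathbb Z^n$ that affinely span $\mathbb R^n$, and evaluate $f$ at these *initial points*. Repeat the following steps for $k=0,1,\dots$, stopping if a value at most $0$ is found.

1. Form $p^k$ and $e^k$.
2. Let $x_k$ minimize $s_c^k$ on $L$, let $y_k$ be a point of $L\cap h_k\mathbb Z^n$ nearest to $x_k$, and let $w_k$ minimize $s_d^k$ on $S_U^k$.
3. *Inactivated iteration.* If $(x_k,S^k)$ is not activated, make $y_k$ a support point.
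4. *Evaluating iteration.* Otherwise, if $S_U^k\neq\emptyset$ and $s_d^k(w_k)\le s_d^k(x_k)$, evaluate $f(w_k)$.
5. *Identifying iteration.* Otherwise, if $y_k\notin S_E^k$, evaluate $f(y_k)$.
6. *Refinement iteration.* Otherwise, halve the grid spacing.

A support point that is evaluated moves to $S_E$. Ties may be broken arbitrarily.

**Remark 1** Rounding to the grid preserves active constraints. This has two consequences (cf. Lemma 1 and Theorem 1 of [3]).

a. Support points lie on $\partial L$. Thus every interior point of $S^k$ is evaluated, and it is either initial or was added by an identifying iteration.

b. If $y_k\in S^k$, every point of $S^k$ nearest to $x_k$ is a nearest grid point, so the pair is activated. Hence each iteration other than a refinement increases $|S^k|+|S_E^k|$, and only finitely many iterations use any one grid.

For $G\in C^2(L)$, put $[G]=\max\{\sup_L\|\nabla G\|,\ \sup_L\|\nabla^2G\|\}$, with the operator norm for the Hessian.

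**Assumption 1** We have $\min_L f\le0$, and there is $\Lambda\ge1$ such that $[f]\le\Lambda$ and $[p^k]\le\Lambda$ for all $k$.

The algorithm does not know $\Lambda$. The Hessian bounds are two-sided, as in [2], whereas those in [3] are one-sided.

## 3 Analysis of the algorithm with support points

Assumption 1 holds throughout this section. Dividing $f$, $p^k$ and $\varepsilon$ by $\Lambda$ does not change the iterates, so we take $\Lambda=1$ in the lemmas and proofs. There, $C$ and $c$ are positive constants that depend only on $n$ and may change from line to line.

Fix a global minimizer $x^*$, and let $\gamma=\|\nabla f(x^*)\|\le1$. After reflecting coordinates, $x^*\in[0,\frac12]^n$, so all components of $\nabla f(x^*)$ are nonnegative. Put

$$\kappa_k=\max\{0,s_c^k(x_k)\},\qquad \sigma_k=\min_{w\in S_U^k}s_d^k(w),$$

with $\sigma_k=\infty$ if there are no support points. By Definition 2,

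$$x_k\ \text{minimizes } p^k-\kappa_ke^k\text{ on }L,\quad\text{and the minimum is at most }0. \tag{6}$$

If $\kappa_k>0$, then throughout $L$

$$p^k(x)>0,\qquad p^k(x)\ge\kappa_ke^k(x)\ge\kappa_k\,\mathrm{Dis}(x,S^k)^2 . \tag{7}$$

In that case, positivity and Taylor's formula in the direction $-\nabla p^k(x)$ also give

$$\|\nabla p^k(x)\|\le p^k(x)/R+R/2\qquad\text{for }0<R\le b(x). \tag{8}$$

We establish five lemmas. The first, which is essentially Lemmas 2 and 3 of [3], reduces the problem to bounding $\kappa_k$.

**Lemma 1** *If $z\in S^k$ and $A(x_k)\subseteq A(z)$, then $p^k(z)\le(\kappa_k+[p^k])\,\|z-x_k\|^2$.*

*Proof* Take a simplex containing $x_k$, and put $G=p^k-\kappa_ke_i^k$. By (3) and (6), $x_k$ minimizes $G$ on $L$, and $G(x_k)\le0$. Both directions $\pm(z-x_k)$ are feasible at $x_k$, so $\nabla G(x_k)\cdot(z-x_k)=0$. Taylor's formula and $p^k(z)\le G(z)$ finish the proof. □

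The next lemma shows that a large $\kappa_k$ forces some support point to have a small discrete search value. The reason is that evaluated interior points must then lie near $x^*$, and they control the gradient of the interpolation error.

**Lemma 2** *There is $K_1=K_1(n)$ with the following property. If $\kappa=\kappa_k\ge K_1$, then $\gamma>0$, and $g=p^k-f$ satisfies*

$$0<p^k(x^*)\le g(x^*)\le C\gamma^2/\kappa^2,\qquad \|\nabla g(x^*)\|\le C\gamma/\kappa,\qquad \sigma_k\le C\gamma/\kappa. \tag{9}$$

*Proof* We have $[g]\le2$ and $g=0$ on $S_E^k$. By (7) and $f(x^*)\le0$, it follows that $0<p^k(x^*)\le g(x^*)\le2\sqrt n$. For $0<\rho\le\frac18$, put

$$G(\rho)=g(x^*)+\rho\|\nabla g(x^*)\|,\qquad a_0=x^*+\rho\mathbf 1,\qquad a_i=a_0+\rho u_i\quad(1\le i\le n).$$

Suppose that each of $a_0,\dots,a_n$ has a point $z_i\in S^k$ within distance $\rho/(4n)$. These points are interior, so $g(z_i)=0$. The first-order Taylor polynomial of $g$ at $x^*$ is therefore at most $C\rho^2$ in modulus at each $z_i$. The matrix with columns $(z_i-z_0)/\rho$ differs from the identity by at most $\frac12$ in norm. Solving for the coefficients of the polynomial gives $G(\rho)\le C_0\rho^2$, with $C_0=C_0(n)$. (This is the usual estimate for a well-poised set [6].)

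Fix $B_0=B_0(n)>C_0$ so large that $G(\frac18)\le B_0/64$. Since $g(x^*)>0$, there is $\rho\in(0,\frac18]$ with $G(\rho)=B_0\rho^2$. For this $\rho$ the supposition above fails, so some $a_i$ is farther than $\rho/(4n)$ from $S^k$. By (7) and Taylor's formula,

$$\kappa\rho^2/(4n)^2\le p^k(a_i)=f(a_i)+g(a_i)\le C(\gamma\rho+\rho^2).$$

For $K_1$ large, this forces $\rho\le C\gamma/\kappa$. Thus $\gamma>0$, and the bounds on $g(x^*)$ and $\nabla g(x^*)$ follow from $G(\rho)=B_0\rho^2$.

To bound $\sigma_k$, take a combination $x^*=\sum_j\lambda_jv_j$ attaining $E=e^k(x^*)$ in (3). Taylor's formula at $x^*$ and (7) give

$$\sum_j\lambda_jp^k(v_j)\le p^k(x^*)+E,\qquad \sum_j\lambda_jg(v_j)\ge g(x^*)-E,\qquad \kappa E\le p^k(x^*)\le g(x^*).$$

Hence $\sum_j\lambda_j\{p^k(v_j)+(\kappa-3)\|v_j-x^*\|^2-2g(v_j)\}\le0$, and some $v\in S^k$ satisfies

$$p^k(v)+(\kappa-3)\|v-x^*\|^2\le2g(v). \tag{10}$$

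The left side is positive, so $g(v)\ne0$ and $v$ is a support point. Since $g(v)\le C(\rho^2+\|v-x^*\|^2)$, (10) gives $\|v-x^*\|\le\rho$ for $K_1$ large.

Let $D=\mathrm{Dis}(v,S_E^k)$. If $D\le\rho$, then $g(v)\le C\rho D$, because $\|\nabla g\|\le C\rho$ within distance $2\rho$ of $x^*$. If $D>\rho$, then $g(v)\le C\rho^2\le C\rho D$ as well. By (10), $\sigma_k\le p^k(v)/D\le C\rho\le C\gamma/\kappa$. □

**Lemma 3** *Let $k$ be an identifying or refinement iteration. Suppose that a point $z\in S^k$ nearest to $x_k$ is evaluated, and put $D=\|x_k-z\|$. Then*

$$f(z)\le(\kappa_k+1)D^2,\qquad\text{and}\qquad \kappa_k^2D\le C\gamma\ \text{ if }\kappa_k\ge K_1. \tag{11}$$

*Consequently,*

$$f(z)\le C(D^2+\gamma^{1/2}D^{3/2}). \tag{12}$$

*Proof* The iteration is activated, so Lemma 1 gives the first inequality. Suppose $\kappa_k\ge K_1$. The test in step 4 failed, so (7) gives $\sigma_k\ge s_d^k(x_k)=p^k(x_k)/D\ge\kappa_kD$. The second inequality follows from (9), and the two together give (12). □

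The lemmas so far concern a single iteration. To use the history of the run, we record how isolated each point was when it was evaluated, as is done in the analysis of Delaunay refinement [10].

**Definition 3** If $y$ is evaluated at iteration $j$, its *insertion distance* is $d(y)=\mathrm{Dis}(y,S_E^j)$.

**Remark 2** The grids are nested, so $d(y)\ge h_j$. Put $\nu=1+\sqrt n$, and suppose $b(y)>\nu d(y)$. Then $j$ is an identifying iteration, $y=y_j$, and $\|x_j-y\|\le\sqrt n\,d(y)/2$. Any point $z\in S^j$ nearest to $x_j$ therefore satisfies

$$\|x_j-z\|\le\nu d(y),\qquad\|y-z\|\le\nu d(y).$$

In particular, $z$ is interior and hence evaluated, so Lemma 3 applies.

Inequality (7) says that the points are dense, while (12) limits how densely the algorithm can place them. Where the two conflict, the points must have been supplied at initialization.

**Lemma 4** *There is $K_2=K_2(n)\ge K_1$ with the following property. Suppose that $\kappa=\kappa_k\ge K_2$ and that $x\in L$ satisfies*

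$$K_2\gamma^2/\kappa^3\le p^k(x)\le\kappa\,b(x)^2/K_2. \tag{13}$$

*Put $r=(p^k(x)/\kappa)^{1/2}$. Then an initial point lies within distance $r$ of $x$, and $h_0\le6r$.*

*Proof* Taking $R=\sqrt{K_2}\,r$ in (8) gives $\|\nabla p^k(x)\|\le2\kappa r/\sqrt{K_2}$. For $K_2$ large, the closed ball $U$ of radius $20\nu r$ about $x$ is therefore interior to $L$, and

$$\kappa r^2/2\le p^k\le2\kappa r^2\quad\text{on }U.$$

By (7), there is $v\in S^k$ within $r$ of $x$. There is also $v'\in S^k$ within $\sqrt2\,r$ of a point at distance $3r$ from $x$. These two points are distinct, lie within $5r$ of $x$, and satisfy $\|v-v'\|\le6r$. Both are evaluated, and it suffices to show that both are initial.

If they are not, let $y$ be the one evaluated later. Then $d(y)\le6r$ and $b(y)>\nu d(y)$. The point $z$ of Remark 2 lies in $U\cap S_E^k$, so (12) gives

$$\kappa r^2/2\le p^k(z)=f(z)\le C(r^2+\gamma^{1/2}r^{3/2}).$$

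For $K_2$ large, this implies $r\le C\gamma/\kappa^2$, and hence $p^k(x)\le C\gamma^2/\kappa^3$. These constants do not depend on $K_2$. Since $\gamma>0$, this contradicts (13) once $K_2$ is large enough. □

**Lemma 5** *(a) At every iteration, $\kappa_k\le C\min\{h_0^{-1},m^{2/n}\}$.*

*(b) There is $K_3=K_3(n)\ge\nu$ such that, if the point $y$ evaluated at iteration $k$ satisfies $b(y)>K_3\,d(y)$, then $\kappa_k\le Ch_0^{-1/2}$.*

*Proof* In both parts we may assume that $\kappa=\kappa_k$ exceeds any given constant depending on $n$.

(a) Let $\gamma/\kappa\le\rho\le\gamma/(8n)$ and $x\in x^*+[\rho,2\rho]^n$. Expand $p^k$ about $x^*$. The term $\nabla f(x^*)\cdot(x-x^*)$ lies between $\gamma\rho$ and $2\sqrt n\,\gamma\rho$. The quadratic remainder has modulus at most $2n\rho^2\le\gamma\rho/4$. By (9), the term $\nabla g(x^*)\cdot(x-x^*)$ also has modulus at most $\gamma\rho/4$, and $0<p^k(x^*)\le C\gamma\rho$. Hence, for some $C_1=C_1(n)\ge1$,

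$$\gamma\rho/2\le p^k(x)\le C_1\gamma\rho,\qquad b(x)\ge\rho. \tag{14}$$

If moreover $\rho\ge C_1K_2\gamma/\kappa$, then (13) holds, and Lemma 4 applies with $r\le(C_1\gamma\rho/\kappa)^{1/2}$.

The choice $\rho=C_1K_2\gamma/\kappa$ gives $h_0\le C/\kappa$. The choice $\rho=\gamma/(8n)$ shows that $m$ balls of radius $C\rho/\sqrt\kappa$ cover a cube of side $\rho$. Thus $m\ge c\kappa^{n/2}$.

(b) Put $\eta=1/(4nK_2)$, and let $o$ be the center of $L$. Suppose that an interior point $a$ satisfies

$$p^k(a)\le\eta\kappa\,b(a)^2. \tag{15}$$

For $x$ on the segment $[a,o]$, concavity of $b$ gives $b(x)\ge b(a)$ and $\|x-a\|\le\sqrt n\,b(x)$. By (8) at $a$ with $R=b(a)$, and Taylor's formula,

$$p^k(x)\le2n(\eta\kappa+1)\,b(x)^2\le\kappa\,b(x)^2/K_2 .$$

So the upper bound in (13) holds on the whole segment.

We apply this to two points. The first is the point $z$ of Remark 2. With $D=\|x_k-z\|$, it satisfies $p^k(z)\le2\kappa D^2$ and $b(z)\ge(K_3/\nu-1)D$. It therefore satisfies (15) if $K_3$ is large. By (11), it also satisfies $p^k(z)\le K\gamma^2/\kappa^3$ for some $K=K(n)\ge K_2$.

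The second point is $z'=x^*+\frac{\gamma}{8n}\mathbf 1$. By (14), for large $\kappa$ it satisfies (15), and $p^k(z')\ge\gamma^2/(16n)\ge K\gamma^2/\kappa^3$.

By continuity, some $x\in[z,o]\cup[o,z']$ has $p^k(x)=K\gamma^2/\kappa^3$. This point satisfies (13), and Lemma 4 gives $h_0\le C/\kappa^2$. □

Call a noninitial evaluated point $y$ *deep* if $b(y)>K_3d(y)$, and *shallow* otherwise.

**Theorem 1** *Under Assumption 1, Algorithm 1 has the following properties, with $C$ depending only on $n$ and $\Lambda$.*

*(a) At every refinement iteration, $f(y_k)\le C\min\{h_k^{3/2},\ h_k^2/h_0,\ m^{2/n}h_k^2\}$.*

*(b) For every $\varepsilon>0$, $N(\varepsilon)\le C(h_0^{-n}+m\,\varepsilon^{-n/2})$.*

*(c) For $0<\varepsilon\le h_0^{3/2}$, $N(\varepsilon)\le C\,\Psi(\varepsilon,h_0)\le2C\,\varepsilon^{-2n/3}$.*

*Proof* At a refinement, $y_k$ is an evaluated point of $S^k$ nearest to $x_k$, and $\|x_k-y_k\|\le\sqrt n\,h_k$. Lemmas 3 and 5(a) give (a).

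Now consider the iterations that begin with all known values above $\varepsilon$. By (a), their grid spacings are at least

$$h=\min\big\{h_0,\ c\max\{\varepsilon^{2/3},\ (h_0\varepsilon)^{1/2},\ m^{-1/n}\varepsilon^{1/2}\}\big\}.$$

By Remark 1b, there are finitely many such iterations. Counting grid points gives $N(\varepsilon)\le(1+1/h)^n$, which proves (b).

For (c), note that $\varepsilon\le h_0^{3/2}$ implies $h\ge c\max\{\varepsilon^{2/3},(h_0\varepsilon)^{1/2}\}$. We count three kinds of points.

*Initial points.* There are at most $(2/h_0)^n\le2^nh_0^{-n/4}\varepsilon^{-n/2}$ of them.

*Deep points.* Remark 2, (11) and Lemma 5(b) give $\varepsilon\le Ch_0^{-1/2}d(y)^2$. The deep points are therefore pairwise at least $c\,h_0^{1/4}\varepsilon^{1/2}$ apart, and there are at most $Ch_0^{-n/4}\varepsilon^{-n/2}$ of them.

*Shallow points.* Those with $d\le d(y)<2d$ are pairwise at least $d$ apart and lie within $2K_3d$ of $\partial L$. There are at most $Cd^{1-n}$ of them. Summing over $d=h,2h,4h,\dots$ gives at most $Ch^{1-n}$ shallow points.

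The sum of the three counts is at most $C\Psi$. The last inequality in (c) follows from $h_0\ge\varepsilon^{2/3}$. □

**Corollary 1** *Under Assumption 1, $N(\varepsilon)\le C(h_0^{-n}+\varepsilon^{-n/2})$, with $C$ independent of the initialization, in each of the following cases:*

*(i) $\nabla f$ vanishes at some global minimizer;*

*(ii) each support point, including each vertex, is evaluated as soon as it is created;*

*(iii) the test in step 4 is replaced by $s_d^k(w_k)\le\max\{s_d^k(x_k),\tau\}$, for a fixed $\tau>0$ on which $C$ may depend.*

*Proof* Remark 1 and Lemmas 1 and 2 are unaffected by these changes. We may take $\gamma=0$ in case (i). At every refinement, $\sigma_k=\infty$ in case (ii) and $\sigma_k>\tau$ in case (iii). In each case, Lemma 2 bounds $\kappa_k$ at refinements by a constant. Lemma 1 then gives $f(y_k)\le Ch_k^2$, and we count grid points as before. □

## 4 Problems on which the bound is attained

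We now show that neither term of $\Psi$ can be reduced, whichever stable interpolation rule is used.

**Definition 4** An interpolation rule assigns an interpolant $p\in C^2(L)$ to each finite set of data. It is *$B$-stable* if $[p]\le B[\phi]$ for every $\phi\in C^2(L)$ that matches the data.

For example, choosing an interpolant whose seminorm is within a factor of two of the infimum gives a $2$-stable rule.

**Theorem 2** *Let $n\ge2$ and $B\ge1$. There are $\Lambda\ge1$ and $c>0$, depending only on $n$ and $B$, with the following property. For every $B$-stable rule, every $h_0=2^{-\ell_0}\le c$ and every $0<\varepsilon\le h_0^{3/2}$, there are a function $f$ with $\min_Lf=0$ and a set of initial points such that every run of Algorithm 1 with this rule satisfies Assumption 1 and*

$$N(\varepsilon)\ge c\,\Psi(\varepsilon,h_0).$$

The minimizer will be the origin, which is a support point from the start. The interpolant slightly overestimates the value there, and the algorithm explores a flat set $F$ instead.

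*Proof* We use two constructions, one for each term of $\Psi$.

| Case | $\omega(s)$ | $F$ | $t_0$ |
|---|---|---|---|
| Slab | $(1-2s)_+^3$ | $\{x\in L: x^{(n)}\ge\frac12\}$ | $h_0^{1/2}$ |
| Facet | $1-s$ | $\{x\in L: x^{(n)}=1\}$ | $\max\{h_0,\varepsilon^{1/3}\}$ |

Let $t$ be the power of two in $[t_0,2t_0)$. In both cases, $h_0\le t\le2h_0^{1/2}$ and $\varepsilon\le t^3$. It suffices to prove, in each case, that

$$N(\varepsilon)\ge c\,(t\varepsilon)^{-(\dim F)/2}. \tag{16}$$

In this proof, $C$ depends only on $n$ and $B$. We choose a large constant $M$, on which $C$ does not depend. We then take $h_0$ so small that $t$ is small and $Mt\le1$.

*The problem.* Put $\Sigma(x)=\sum_ix^{(i)}$ and $T=\{x\in L:\Sigma(x)<t\}$, and define

$$\phi(x)=2\varepsilon+(Mt^2+\Sigma(x))\,\omega(x^{(n)}),\qquad f(x)=\phi(x)-\phi(0)\,(1-\Sigma(x)/t)_+^3 .$$

Then $[\phi]\le C$ and $[f]\le CM$. Outside $T$, we have $f=\phi\ge2\varepsilon$. On $T$, all partial derivatives of $f$ are positive, and $f(0)=0$. Thus $\min_Lf=0$, and Assumption 1 holds with $\Lambda=CBM$. The initial points are all points of the initial grid outside $T$, other than the vertices of $L$.

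Consider the following property of iteration $k$, which holds for $k=0$.

> (H) The origin is a support point, and it is the only point of $S^k$ in $T$. No support point lies in the relative interior of $F$. In the facet case, $S^k\setminus S^0\subset F$.

While (H) holds, all known values are at least $2\varepsilon$. Put $\bar\kappa=1/(8nt)$. We show that (H) passes to the next iteration if $\kappa_k\le\bar\kappa$, and that the number of evaluations in (16) has already been made if $\kappa_k>\bar\kappa$. This proves (16).

*Consequences of (H).* The data agree with $\phi$, so $[p^k]\le C$. The function $\psi=p^k-\phi$ vanishes on $S_E^k$. Every point of $L$ is within $Ct$ of a cell of the grid $t\mathbb Z^n$ whose corners are all initial. Rolle's theorem on the edges of that cell, with the Hessian bound, gives

$$\|\nabla\psi(x)\|\le Ct,\qquad|\psi(x)|\le Ct\,\mathrm{Dis}(x,S_E^k)\le Ct^2\qquad(x\in L). \tag{17}$$

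Since $tu_1$ is initial, it follows that

$$s_d^k(0)\ge(M-C)\,t. \tag{18}$$

The set $S^0$ contains $L\cap t\mathbb Z^n$ and all points of the initial grid with $x^{(n)}\ge\frac14$. Hence, by (4),

$$e^k\le t\,\Sigma\ \text{ on }L;\qquad e^k(x)\le nh_0^2/4\ \text{ and }\ \mathrm{Dis}(x,S_E^k)\le\sqrt n\,h_0\ \text{ if }x^{(n)}\ge\tfrac14. \tag{19}$$

In the facet case, every point of $S^k$ nearest to a point of $F$ lies in $F$. Indeed, a point of $S^k\setminus F$ is on the initial grid, and its projection onto $F$ belongs to $S^0$ and is strictly closer.

*Iterations with $\kappa_k\le\bar\kappa$.* By (6), $p^k(x_k)\le\bar\kappa e^k(x_k)$. If $x^{(n)}\le\frac14$, then for $M$ large

$$p^k(x)\ge(Mt^2+\Sigma(x))/8-Ct^2>\Sigma(x)/8\ge\bar\kappa e^k(x).$$

Hence $x_k^{(n)}>\frac14$ and $y_k\notin T$. By (17) and (19),

$$\tfrac14\,\omega(x_k^{(n)})\le\phi(x_k)\le h_0^2/(32t)+Cth_0 . \tag{20}$$

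Let $z\in S^k$ be nearest to $x_k$. We claim that

$$\phi(x_k)\le Ct^3,\qquad p^k(x_k)\le p^k(z)+Ct\,\|x_k-z\|. \tag{21}$$

In the slab case $h_0\le t^2$, so (20) gives the first inequality and $\omega(x_k^{(n)})\le Ct^3$. Since $|\omega'|=6\omega^{2/3}$, we obtain $\|\nabla\phi(x_k)\|\le Ct^2$. By (17), $\|\nabla p^k\|\le Ct$ within distance $\sqrt n\,h_0$ of $x_k$. This gives the second inequality.

In the facet case, put $s=1-x_k^{(n)}$. For small $t$, (20) gives $s\le h_0$. Let $x'$ be the projection of $x_k$ onto $F$, and let $x''=x'-h_0u_n$. Mix the optimal combinations in (3) for $x'$ and $x''$, with weights $1-s/h_0$ and $s/h_0$. This gives

$$e^k(x_k)\le e^k(x')+(s/h_0)\,e^k(x'')+s(h_0-s)\le e^k(x')+nh_0s .$$

So $\kappa_k(e^k(x_k)-e^k(x'))\le s/8$, whereas $p^k(x_k)-p^k(x')\ge s/4-Cts$. By (6), $s=0$.

Thus, in the facet case, $x_k$, $y_k$ and $z$ lie in $F$. Since $\phi=2\varepsilon$ there, (21) follows from (17). Moreover, the iteration can be inactivated only if $x_k$, and hence $y_k$, is on the relative boundary of $F$.

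In both cases, it remains to check that step 4 does not evaluate the origin. Suppose the iteration is activated, and put $D=\mathrm{Dis}(x_k,S_E^k)\ge\|x_k-z\|$. Lemma 1 gives $p^k(z)\le CD^2/t$. Combining this with (17) and (21),

$$p^k(x_k)\le C\min\{t^3,\ D^2/t\}+CtD\le CtD .$$

Hence $s_d^k(x_k)\le Ct$. By (18), this is less than $s_d^k(0)$ for $M$ large. So (H) is preserved.

*Iterations with $\kappa_k>\bar\kappa$.* Let $F'$ be the set of points of $F$ at distance at least $\frac18$ from its relative boundary. Let $x\in F'$, and let $z\in S^k$ be nearest to $x$. For small $h_0$, both $z$ and $2z-x$ lie in the relative interior of $F$. By (H), $z$ is evaluated, so $p^k(z)=2\varepsilon$. By (7),

$$\bar\kappa\|x-z\|^2\le p^k(x)\le p^k(x)+p^k(2z-x)\le4\varepsilon+C\|x-z\|^2 .$$

For small $t$, this gives $\|x-z\|^2\le Ct\varepsilon$. Balls of radius $C\sqrt{t\varepsilon}$ about the evaluated points therefore cover $F'$. Comparing volumes in $F$ gives $|S_E^k|\ge c\,(t\varepsilon)^{-(\dim F)/2}$. □

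**Remark 3** The exponent $3/2$ in Theorem 1(a) cannot be improved uniformly over initializations. An exponent $\alpha>3/2$ would give $N(h_0^\alpha)\le Ch_0^{-n}$, whereas Theorem 2 gives $N(h_0^\alpha)\ge c\,h_0^{-n/4-n\alpha/2}$.

**Remark 4** The loss also occurs with a uniform initial design. In the facet case with $\varepsilon=h_0^3$, the initial points are the whole initial grid except the vertices, so $m=O(\varepsilon^{-n/3})$. The algorithm then makes at least $c\,\varepsilon^{-2(n-1)/3}$ evaluations. For $n\ge5$, this is polynomially more than the $O(\varepsilon^{-n/2})$ that Corollary 1(iii) guarantees from the same initial points.

## 5 Effect of the trust restriction

Section 4 of [3] modifies the iterations at which $\min_Lp^k<0$, which we call *restricted*. The minimizer of $p^k$ is joined by a segment to a nearest evaluated point, and $x_k$ is replaced by a zero of $p^k$ on that segment. As in Remark 6 of [3], $y_k$ is the rounding of this new $x_k$. The modification helped in most of the experiments of [3], but it changes the worst case.

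**Theorem 3** *Let $n\ge3$, and run Algorithm 1 with the trust restriction.*

*(a) Under Assumption 1, $N(\varepsilon)\le m+C\varepsilon^{1-n}$ for $0<\varepsilon\le h_0$, with $C=C(n,\Lambda)$.*

*(b) Fix an initialization with no initial point on the facet $x^{(n)}=0$. There are $\Lambda\ge1$ and $c>0$, depending only on $n$ and $h_0$, with the following property. For $0<\varepsilon\le c$, there are a function $f$ with $\min_Lf=0$, a sequence of interpolants and a run for which Assumption 1 holds and $N(\varepsilon)\ge c\,\varepsilon^{1-n}$.*

*Proof of (a)* Take $\Lambda=1$, and consider the iterations that begin with all known values above $\varepsilon$. Remark 1 and the distance bounds of Remark 2 remain valid. Lemmas 1–3 remain valid at unrestricted iterations.

At a restricted refinement, $\varepsilon<p^k(y_k)-p^k(x_k)\le\sqrt n\,h_k$. At an unrestricted refinement, (12) applies. All spacings are therefore at least $c\varepsilon$, and there are at most $C\varepsilon^{1-n}$ shallow points, as in Theorem 1.

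Fix a small $c_1=c_1(n)>0$. At most $C\varepsilon^{-2n/3}\le C\varepsilon^{1-n}$ points have $d(y)\ge c_1\varepsilon^{2/3}$. By (12), these include all deep points from unrestricted iterations. Group the remaining deep points into dyadic classes $d\le d(y)<2d$, where $c\varepsilon\le d\le c_1\varepsilon^{2/3}$. The points of a class are $d$-separated.

Let $y=y_k$ belong to one such class. By Remark 2, both $x_k$ and an evaluated point $z$ lie within $2\nu d$ of $y$. Since $p^k(x_k)=0$ and $p^k(z)>\varepsilon$,

$$\varepsilon\le4\nu d\,\|\nabla p^k(y)\|+4\nu^2d^2 .$$

Put $\mu=\varepsilon/(16\nu d)$. For $c_1$ small, we obtain $2\mu\le\|\nabla p^k(y)\|\le1$ and $d\le\mu/(8n)$. Partition $L$ into equal cubes $Q$ of side $\rho\in[\mu/(8n),\mu/(4n)]$. We use the following observation.

> If $\|\nabla^2G\|\le2$ and $\beta=\|\nabla G(a)\|\ge\mu$ for some $a\in Q$, then a $d$-separated subset of $\{x\in Q:|G(x)|\le C\beta d\}$ has at most $C'(\rho/d)^{n-1}$ points, where $C'$ depends only on $C$ and $n$.

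Indeed, $\nabla G$ varies by at most $\beta/(2\sqrt n)$ on $Q$. So one partial derivative has modulus at least $\beta/(2\sqrt n)$ throughout $Q$, and $\|\nabla G\|\le2\beta$ there. Cover $Q$ by columns of width $d$ in that coordinate direction. In each column the set has diameter $O(d)$, so the column contains a bounded number of the points.

Write $g^k=p^k-f$, and split the points of the class in $Q$ into two kinds.

First consider those $y=y_k$ with $\|\nabla g^k(y)\|\ge\mu$. Take the last such point, and apply the observation with $a=y$ and $G=g^k$. This bounds their number, because all the earlier ones are zeros of $g^k$.

Each of the other points satisfies $\|\nabla g^k(y)\|<\mu\le\|\nabla f(y)\|$, and hence $\|\nabla p^k(y)\|\le2\|\nabla f(y)\|$. Since $p^k(x_k)=g^k(z)=0$ and $d\le\mu$,

$$|f(y)|\le|p^k(y)-p^k(x_k)|+|g^k(y)-g^k(z)|\le C\|\nabla f(y)\|\,d .$$

Apply the observation with $G=f$, taking for $a$ the point of this kind at which $\|\nabla f\|$ is largest.

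The class thus has at most $C\rho^{-n}(\rho/d)^{n-1}\le C\varepsilon^{-1}d^{2-n}$ points. Since $n\ge3$, the sum over dyadic $d\ge c\varepsilon$ is at most $C\varepsilon^{1-n}$. □

*Proof of (b)* Constants may now depend on $n$ and $h_0$, and $\varepsilon$ is small. Put

$$\chi(x)=(1-16\|x\|^2/h_0^2)_+^3,\qquad f(x)=2\varepsilon\,\big(1-\chi(x-\tfrac12h_0\mathbf 1)\big).$$

Then $\min_Lf=0$. Also, $f=2\varepsilon$ at every point with a coordinate outside $(h_0/4,3h_0/4)$, which will include all evaluated points. All interpolants below have bounded seminorm and equal $2\varepsilon$ at the vertices. All iterations will be restricted and activated. Thus the vertices remain the only support points, and step 4 is never taken, because $s_d^k(x_k)=0$.

We first force the grid to be refined. Choose an initial point $a$ and a signed coordinate vector $v$ with $a+h_0v\in L$. Until the next evaluation, use the interpolant

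$$p^k(x)=2\varepsilon-\big(v\cdot(x-a)\big)\,\chi(x-a).$$

Its unique minimizer is $a+h_0v/(4\sqrt7)$, where it is negative, and the nearest evaluated point is $a$. The trust restriction gives $x_k=a+sv$, with a fixed $s\in[2\varepsilon,3\varepsilon]$. The pair is activated, since $a$ is the nearest point and $A(x_k)\subseteq A(a)$. The grid is refined until $y_k\ne a$. This first happens at a spacing $h\in[s,2s]$, and then $a+hv$ is evaluated. All evaluated points now have $x^{(n)}\ge h_0/2$.

Next, take a small dyadic $(n-1)$-dimensional cube $P$ about the center of the facet $x^{(n)}=0$. Choose its size, depending only on $n$ and $h_0$, so that $\chi(x)>\frac23$ whenever $\|x\|\le2\operatorname{diam}P$. For points $\xi_k\in P$ specified below, use

$$p^k(x)=2\varepsilon-\frac{6\varepsilon}{h}\,(h-x^{(n)})\,\chi(x-\xi_k).$$

Here $6\varepsilon/h\le3$. This function interpolates the existing data, as well as any data on the plane $x^{(n)}=h$. Its unique minimizer is $\xi_k$, with value $-4\varepsilon$. Its zeros satisfy $x^{(n)}<h$. A zero at which $\chi(x-\xi_k)>\frac23$ satisfies $h/2<x^{(n)}\le2h/3$, and so is rounded to the plane $x^{(n)}=h$.

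Let the first $\xi_k$ be the center of $P$. The nearest evaluated point has $x^{(n)}\ge h_0/2$, so $x_k$ is within $Ch$ of $\xi_k$. It is an interior point, and a first point of $P+hu_n$ is evaluated.

Thereafter, choose $\xi_k\in P$ farther than $3\sqrt n\,h$ from all evaluated points. A nearest evaluated point $z$ lies in $P+hu_n$, and $x_k=z+\theta(\xi_k-z)$ with $\frac13\le\theta<\frac12$. The point $z$ is also an evaluated point nearest to $x_k$, so $\mathrm{Dis}(x_k,S_E^k)>\sqrt n\,h$. Hence $y_k$ is a new point of $P+hu_n$. Since $x_k$ is interior, $y_k$ is evaluated.

Such a choice of $\xi_k$ is possible until $c\,h^{1-n}$ evaluations have been made, and $h\le6\varepsilon$. After that, we may take $p^k=f$. □

## 6 Conclusions

Under uniform bounds on two derivatives of the objective and the interpolants, the worst-case behavior of Δ-DOGS(Z) on the unit cube is as follows.

- Without the trust restriction, support points cost only a constant factor from a fixed initialization, and the algorithm has the optimal order $\varepsilon^{-n/2}$.
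- Over all initial sets on a grid of small spacing $h_0\ge\varepsilon^{2/3}$, the exact order is $\Psi(\varepsilon,h_0)$, which reaches $\varepsilon^{-2n/3}$. Any fixed positive threshold in the test for support points reduces the bound to $O(h_0^{-n}+\varepsilon^{-n/2})$.
- With the trust restriction and $n\ge3$, the worst-case exponent over fixed initializations is $n-1$.

Some questions remain. The factor $m$ in Theorem 1(b) is not claimed to be sharp. The lower bound in Theorem 3 uses interpolants chosen for the purpose, and we have not shown that it holds for a stable rule. Finally, as in [3], the bounds on the interpolants are assumed; we have not verified them for the polyharmonic splines used in practice.
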